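# The Failure Probability of the ℓ₁-Minimization Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi$ be an $n\times N$ random matrix whose entries are independent copies of $r/\sqrt n$, where $r$ is symmetric and subgaussian with variance one. DeVore, Petrova and Wojtaszczyk proved that ℓ₁-minimization recovers a given $x\in\mathbb R^N$ from $\Phi x$, with high probability, to within a constant multiple of its best $k$-term error $\sigma_k(x)$ in $\ell_2$. We determine how often this fails. For Bernoulli matrices and each fixed $t>1$, the largest probability, over all signals, of an error greater than $t\sigma_k(x)$ is

$$\exp\Big(-(1+o(1))\,\frac{t^2n}{4\ln(N/n)}\Big)$$

when $N/n\to\infty$ and $(k+\ln n)\ln(N/n)=o(n)$. This holds however ties between minimizers are broken. Thus Bernoulli matrices do not share the failure probability $e^{-cn}$ of Gaussian matrices. For general $r$, we show that the bound $e^{-cn}$ holds throughout the range $k\le an/\ln(N/n)$ if and only if the tail of $r$ is also bounded from below by a Gaussian tail. We find the order of the exponent for all bounded variables and for Weibull tails.

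## 1 Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ is observed only through $y=\Phi x$, where the matrix $\Phi$ has $n\ll N$ rows. The ℓ₁-minimization decoder returns an element of

$$\Delta(y):=\operatorname*{argmin}_{\Phi z=y}\|z\|_1. \tag{1.1}$$

For matrices with discrete entries the minimizer need not be unique, so we regard $\Delta(y)$ as a set. The error of the decoder is compared with $\sigma_k(x)$, the $\ell_2$ distance from $x$ to the vectors having at most $k$ nonzero coordinates. We write $L:=\ln(N/n)$ throughout.

Cohen, Dahmen and DeVore [6] showed that no decoder achieves an error $O(\sigma_k(x))$ for all $x$ simultaneously unless $n$ is proportional to $N$. They also showed that this accuracy is attainable for each individual $x$, with high probability, when $\Phi$ is random and $k\le an/L$. This property is called *instance-optimality in probability*. To measure how reliably the decoder (1.1) has it, we define

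$$\begin{aligned}
p^+(k,t)&:=\sup_x\ \Pr\big(\|x-\bar x\|_2>t\sigma_k(x)\text{ for some }\bar x\in\Delta(\Phi x)\big),\\
p^-(k,t)&:=\sup_x\ \Pr\big(\|x-\bar x\|_2>t\sigma_k(x)\text{ for every }\bar x\in\Delta(\Phi x)\big).
\end{aligned}\tag{1.2}$$

Under any rule for breaking ties, the worst failure probability lies between these two numbers. Both are nondecreasing in $k$ and nonincreasing in $t$.

For Gaussian matrices, the work of Wojtaszczyk [21] gives $p^+(k,t)\le Ce^{-cn}$ for a constant $t$ and all $k\le an/L$ (see also [10, Chapter 11]). DeVore, Petrova and Wojtaszczyk [7] established instance-optimality in probability for all symmetric subgaussian entries. Their bound on the failure probability is larger. For Bernoulli matrices it contains the term $2n\exp(-n/(2\log_2(N/n)))$, and for general entries the exponent is only of order $\sqrt n/L$. These terms arise because the proof must exclude a large coordinate in the measurements of the tail of $x$. Krahmer, Kümmerle and Rauhut [15] removed the need for this when the entries are super-Gaussian. They also observed numerically that Bernoulli matrices are more sensitive to spiky noise.

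These theorems are upper bounds, and they leave open whether the extra term in [7] reflects actual failures of the decoder. There are reasons to expect that it does not. Bernoulli matrices satisfy the same standard concentration inequalities as Gaussian ones [1]. They recover sparse vectors exactly with probability $1-Ce^{-cn}$, and they are instance-optimal with that probability under the decoder of [6].

We show that the term is nevertheless necessary, and we find its exact exponent. For Bernoulli matrices and fixed $t>1$,

$$\ln p^\pm(k,t)=-(1+o(1))\frac{t^2n}{4L}\qquad\text{as } L\to\infty,\quad \frac{(k+\ln n)L}{n}\to0. \tag{1.3}$$

In this range, a failure probability $\rho$ costs about $4t^{-2}\ln(N/n)\ln(1/\rho)$ measurements, even for $k=1$. For an optimal encoder-decoder pair, $\ln(1/\rho)$ enters the number of measurements only additively [11]. The failure is caused by a single measurement. When one coordinate of an otherwise typical $y$ exceeds $(1+\epsilon)\|y\|_2/\sqrt{2L}$, every minimizer takes its signs from the corresponding row of $\Phi$.

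The closest negative result known to us is due to Barzilai and Shamir [3]. They consider interpolation of external noise with scaled Bernoulli columns and $N>2n2^n$, so that every sign vector is likely to occur as a column. The problem then reduces to minimizing an $\ell_\infty$ residual, and the error is unbounded with constant probability. That regime lies outside the range $1\le k\le an/L$. For Gaussian matrices, the typical error of ℓ₁-interpolation of noisy data was determined by Wang, Donhauser and Yang [20].

The paper is arranged as follows. Section 2 fixes notation. Section 3 proves two geometric properties, with asymptotically exact constants, for Bernoulli matrices and some close relatives. One concerns the convex hull of the columns and the other the kernel. Section 4 derives our main result, Theorem 4.2, which is a nonasymptotic form of (1.3). Section 5 treats arbitrary symmetric subgaussian entries and characterizes those with failure probability $e^{-cn}$. Section 6 contains some complements.

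## 2 Preliminary results and notation

Let $r$ be a symmetric random variable with $\mathbb Er^2=1$ and $\mathbb Ee^{\lambda r}\le e^{\kappa^2\lambda^2/2}$ for all real $\lambda$. Let $R=(r_{ij})$ be an $n\times N$ matrix of independent copies of $r$, and let $\Phi=R/\sqrt n$. Their columns are denoted by $R_j$ and $\Phi_j$. For a set of indices $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

We say that $r$ is of **Bernoulli type** if $\kappa=1$ and, for some $b$,

$$|r|\le b,\qquad \Pr(r=b)>0 .$$

Necessarily $b\ge1$, with equality exactly for the Bernoulli variable. Other examples are the variable with values $0,\pm\sqrt3$ from [1], and a normalized sum of $m$ independent signs, for which $b^2=m$.

We put

$$\mu:=\sqrt{2L/n},\qquad \Lambda:=\min\{L,\ n/L\}.$$

In Sections 2–4, the symbol $o(\cdot)$ refers to $\Lambda\to\infty$, with $r$ and the small parameters $\epsilon,\delta$ fixed. Note that $n\ge\Lambda^2$, $\mu=o(1)$ and $\ln N=o(n)$. An event holds **with overwhelming probability** if its probability is at least $1-e^{-cn}$ whenever $\Lambda\ge\Lambda_0$, where $c>0$ and $\Lambda_0$ depend only on $r$ and the small parameters.

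We use three standard facts. First, for a unit vector $v$, the coordinates of $Rv$ are independent and symmetric and satisfy the same exponential moment bound as $r$. Hence

$$\Pr((Rv)_i\ge s)\le e^{-s^2/(2\kappa^2)},\qquad s\ge0. \tag{2.1}$$

Second, if $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$ for all $\lambda$, then averaging over a Gaussian $\lambda$ gives

$$\mathbb Ee^{\alpha X^2/2}\le(1-\alpha)^{-1/2},\qquad 0\le\alpha<1. \tag{2.2}$$

Third, the Concentration of Measure Property holds (see [7, Lemma 6.1]): for a unit vector $v$ and $0<\delta\le1$,

$$\Pr\big(\big|\|\Phi v\|_2-1\big|>\delta\big)\le2e^{-c_0(\delta)n}. \tag{2.3}$$

A single coordinate of $Rv$ can be of order $1/\mu$ with probability $e^{-o(n)}$. The next lemma shows that there cannot be many such coordinates.

**Lemma 2.1** *Let $\kappa=1$, $0<\delta<1$ and $\|v\|_2=1$. With overwhelming probability, at most $\delta L$ coordinates of $Rv$ exceed $\delta/\mu$ in absolute value.*

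**Proof:** Let $m=\lceil\delta L\rceil$. By (2.1), the probability that there are $m$ such coordinates is at most

$$\binom nm\big(2e^{-\delta^2n/(4L)}\big)^m\le\Big(\frac{2en}{\delta L}\,e^{-\delta^2n/(4L)}\Big)^m\le e^{-\delta^3n/8},$$

provided that $n/L$ is large. □

## 3 Two geometric properties of Bernoulli matrices

We first describe a set contained in

$$P:=\operatorname{conv}\{R_2,\dots,R_N\}.$$

The first column is omitted for later convenience. Inclusions of this kind, up to constant factors, are proved in [16] and [13]. We need the exact constant, and we need to reach the boundary of the cube $[-b,b]^n$. We therefore use half-space depth, in the manner of [9] and [14].

For $z\in\mathbb R^m$ and a vector $X$ of $m$ independent copies of $r$, define

$$q(z):=\inf_{\lambda\in\mathbb R^m}\Pr(\langle\lambda,X-z\rangle\ge0).$$

The next two lemmas hold for every $r$ considered in Section 2.

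**Lemma 3.1** *The function $q$ has the following properties.*

*(a) If the coordinates of $z$ are split into two blocks $z'$ and $z''$, then $q(z)\ge q(z')q(z'')$.*

*(b) In dimension one, $q(z)=\Pr(r\ge|z|)$.*

*(c) For $0<\delta\le1$ there is $\beta=\beta(r,\delta)>0$ such that, in every dimension,*

$$q(z)\ge\beta\,e^{-(1+\delta)\|z\|_2^2/2}\qquad\text{whenever }\|z\|_\infty\le\beta. \tag{3.1}$$

**Proof:** Independence gives (a), and symmetry gives (b).

For (c), choose $0<\eta<1$ with $(1+\eta)^2/(1-\eta)\le1+\delta$. Choose $B$ so that $m_B:=\mathbb Er^2\mathbf 1_{|r|\le B}\ge1/(1+\eta)$, and let $\psi(u)=u\mathbf 1_{|u|\le B}/m_B$. This function is odd, with $\mathbb Er\psi(r)=1$ and $\mathbb E\psi(r)^2\le1+\eta$.

Suppose that $\|z\|_\infty\le\min\{1/2,\eta/\|\psi\|_\infty\}$. Then $f=\prod_i(1+z_i\psi(X_i))$ is the density of a probability measure $\nu$. Under $\nu$, the variables $X_i-z_i$ are independent and centered, with variances $1-z_i^2\ge3/4$ and uniformly bounded fourth moments. For $\lambda\neq0$, the centered variable $Z=\langle\lambda,X-z\rangle$ therefore satisfies $\mathbb E_\nu Z^4\le C(\mathbb E_\nu Z^2)^2$ with $C=C(r)$. By Hölder's inequality,

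$$C^{-1/2}(\mathbb E_\nu Z^2)^{1/2}\le\mathbb E_\nu|Z|=2\,\mathbb E_\nu Z_+\le2(\mathbb E_\nu Z^2)^{1/2}\,\nu(Z\ge0)^{1/2}.$$

Thus $\nu(Z\ge0)\ge1/(4C)$.

Let $p=1+\eta$. For $|u|\le\eta$, Taylor's formula gives $(1+u)^p\le1+pu+p\eta u^2/(2(1-\eta))$. It follows that $\mathbb Ef^p\le\exp(\eta(1+\delta)\|z\|_2^2/2)$. Another use of Hölder's inequality yields

$$\Pr(Z\ge0)\ge\nu(Z\ge0)^{p/\eta}(\mathbb Ef^p)^{-1/\eta}\ge(4C)^{-p/\eta}e^{-(1+\delta)\|z\|_2^2/2}.$$

This proves (3.1) for sufficiently small $\beta$. □

**Lemma 3.2** *Let $0<\delta<1$ and $L\ge L_0(\delta)$. With probability at least $1-e^{-nL}$, the polytope $P$ contains every $z\in\mathbb R^n$ with $q(z)\ge e^{-(1-\delta)L}$.*

**Proof:** If $z\notin P$, then some closed half-space with $z$ on its boundary misses all of $R_2,\dots,R_N$. This half-space has probability at least $q(z)$.

We use the ε-net theorem [4, Appendix A2]. For a class of VC dimension $d$ and $m\ge\max\{d,8/q\}$ independent samples, the probability that the samples miss some member of measure at least $q$ is at most $2(2em/d)^d2^{-qm/2}$. For half-spaces, $d=n+1$. Taking $m=N-1$ and $q=e^{-(1-\delta)L}$, we obtain the bound

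$$2\exp\big((n+1)(L+2)-ne^{\delta L}/6\big),$$

which is at most $e^{-nL}$ for large $L$. □

**Theorem 3.3** *Let $r$ be of Bernoulli type and $0<\epsilon<1$. There is $\delta>0$ such that, with overwhelming probability, $P$ contains every $z$ satisfying*

$$\|z\|_\infty\le b,\qquad\|z\|_2\le(1-\epsilon)\sqrt{2L},\qquad\#\{i:|z_i|>\delta\}\le\delta L. \tag{3.2}$$

**Proof:** Let $\beta=\beta(r,\epsilon)$, and choose $0<\delta<\beta$ with $\Pr(r=b)^\delta\ge e^{-\epsilon/4}$. Apply Lemma 3.1(b) to each coordinate with $|z_i|>\delta$, and (c) to the block of remaining coordinates. Since $(1+\epsilon)(1-\epsilon)^2\le1-\epsilon$, part (a) gives, for large $L$,

$$q(z)\ge e^{-\epsilon L/4}\,\beta\,e^{-(1-\epsilon)L}\ge e^{-(1-\epsilon/2)L}.$$

Now apply Lemma 3.2. □

**Corollary 3.4** *Let $r$ be of Bernoulli type, $0<\epsilon<1$ and $x\in\mathbb R^N$. With overwhelming probability there is a vector $w$ with $w_1=0$, $\Phi w=\Phi x$ and*

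$$\|w\|_1\le\max\Big\{\frac{(1+\epsilon)\|x\|_2}{\mu},\ \frac{\|Rx\|_\infty}{b}\Big\}. \tag{3.3}$$

**Proof:** We may assume $x\ne0$. Let $s$ be the right side of (3.3), and put $z=Rx/s$. Then $\|z\|_\infty\le b$. By (2.3), with overwhelming probability $\|\Phi x\|_2\le(1+\epsilon/2)\|x\|_2$, which gives $\|z\|_2\le(1-\epsilon/4)\sqrt{2L}$. Lemma 2.1 supplies the last condition in (3.2). Theorem 3.3, applied with $\epsilon/4$, shows that $z\in P$. □

Our second property is a form of the Kashin–Garnaev–Gluskin inequality with the constant $\mu$. For Gaussian matrices, inequalities of this kind come from Gordon's comparison theorem [12]. The universality results of [18] do not reach the probabilities needed here, so we give a direct proof. We add the columns of a putative kernel vector one at a time, in order of decreasing coefficients, and show that the resulting walk cannot return to the origin. The proof borrows Maurey's random rounding [19] and a smoothing noise of the kind used in differential privacy [8].

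**Theorem 3.5** *Let $r$ be of Bernoulli type and $0<\epsilon<1$. Fix $v\in\mathbb R^N$ and a set $S$ with $\#S\le n/L$. With overwhelming probability, every $w$ with $\Phi w=\Phi v$ and $\|v-w\|_2>\|v\|_2$ satisfies*

$$(1-\epsilon)\|v-w\|_2\le\mu\|w_{S^c}\|_1. \tag{3.4}$$

**Proof:** We may assume $\|v\|_2\in\{0,1\}$. Fix a small $\delta>0$, depending only on $\epsilon$ and $b$. The constants in $O(\delta)$ below depend only on $b$.

*Step 1: two finite sets.* Let $T$ consist of $S$ together with the indices of the $\lceil n/\sqrt L\rceil$ largest coordinates of $v$ in absolute value. Put $v'=v_{T^c}$. Then

$$\#T=o(n),\qquad\|v'\|_\infty\le L^{1/4}/\sqrt n=o(\mu). \tag{3.5}$$

Let $U=\{z_T+\alpha v':\|z\|_2\le1,\ |\alpha|\le1\}$. This set has a $\delta$-net $\mathcal U\subset U$ with $e^{o(n)}$ points. Also let

$$\mathcal G=\{g\in\delta^2\mu\,\mathbb Z^N:\ g_T=0,\ \mu\|g\|_1\le1\},\qquad M=\Big\lfloor\frac n{2\delta^2L}\Big\rfloor .$$

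A member of $\mathcal G$ has at most $M$ nonzero coordinates. The number of members having exactly $K$ is at most

$$\binom NK2^K\binom MK\le e^{KL}\Big(\frac{en}M\Big)^M4^M=e^{KL+o(n)}, \tag{3.6}$$

uniformly in $K\le M$.

Let $\Omega_1$ be the event that all of the following hold:

- $(1-\delta)\|u\|_2\le\|\Phi u\|_2\le(1+\delta)\|u\|_2$ for all $u$ in the span of $U$;
- $\|\Phi_j\|_2^2\ge1-\delta$ for all $j$;
- $\|\Phi v'_J\|_2\le\delta^3$ for all $J$ with $\#J\le M$.

This event has overwhelming probability. The first condition follows from (2.3) by the covering argument of [2, Lemma 5.1], since the span has dimension $o(n)$. The second follows from (2.3) and $N=e^{o(n)}$. For the third, (3.5) gives $\|v'_J\|_2^2\le1/(2\delta^2\sqrt L)$. By (2.2) with $\alpha=1/2$, a given $J$ fails with probability at most $2^{n/2}\exp(-\delta^8n\sqrt L/2)$. There are at most $\exp(n/(2\delta^2)+o(n))$ sets $J$.

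*Step 2: the walks.* Let $\xi\in\mathbb R^n$ be independent of $\Phi$, with density proportional to $\exp(-n\|\xi\|_2/\delta)$. The variable $n\|\xi\|_2/\delta$ has the gamma distribution of shape $n$, so $\Pr(\|\xi\|_2>2\delta)\le(2/e)^n$.

Given $u\in\mathcal U$ and $g\in\mathcal G$, list the support $J$ of $g$ as $j_1,\dots,j_K$ in order of decreasing $|g_j|$, breaking ties by index. Define

$$Y_0=\Phi u+\xi,\qquad Y_l=Y_{l-1}+g_{j_l}\Phi_{j_l},\qquad\gamma_l=\frac{\langle\Phi_{j_l},Y_{l-1}\rangle}{\|Y_{l-1}\|_2}.$$

The denominators are almost surely nonzero. We claim that, with overwhelming probability,

$$\sum_{l=1}^K\gamma_l^2\le\mu^2K+4\delta^2\qquad\text{for all }(u,g)\in\mathcal U\times\mathcal G. \tag{3.7}$$

Fix a pair $(u,g)$, and let $\gamma'_l$ be the corresponding numbers for the walk started at $Y_0'=\Phi u_{J^c}+\xi$. On $\Omega_1$ we have $\|Y_0-Y_0'\|_2=\|\Phi u_J\|_2\le\delta^3$. Conditionally on any such $\Phi$, the density of $Y_0$ is therefore at most $e^{\delta^2n}$ times that of $Y_0'$.

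The point $Y_0'$ is independent of the columns indexed by $J$. Hence (2.2) applies to $\sqrt n\,\gamma_l'$, conditionally on $Y_0'$ and $\Phi_{j_1},\dots,\Phi_{j_{l-1}}$. With $\alpha=1-1/L$ we obtain

$$\mathbb E\exp\Big(\frac{\alpha n}2\sum_l(\gamma'_l)^2\Big)\le L^{K/2}\le L^{M/2}=e^{o(n)}.$$

By Markov's inequality, the probability that $\Omega_1$ holds and this pair violates (3.7) is at most

$$\exp\big(\delta^2n-(1-1/L)(KL+2\delta^2n)+o(n)\big)=e^{-KL-\delta^2n+o(n)}.$$

Summing over all pairs by means of (3.6) proves the claim.

Keeping only the coordinates $j_1,\dots,j_{K'}$ of $g$ gives another member of $\mathcal G$, with the same $\gamma_1,\dots,\gamma_{K'}$. So (3.7) also bounds every initial partial sum. Summation by parts then gives

$$\sum_lc_l\gamma_l^2\le\mu^2\sum_lc_l+4\delta^2c_1\qquad\text{whenever }c_1\ge\dots\ge c_K\ge0. \tag{3.8}$$

For the rest of the proof, fix $\Phi$ and $\xi$ for which $\Omega_1$, (3.7) and $\|\xi\|_2\le2\delta$ hold. We show that (3.4) follows. Since (3.4) does not involve $\xi$, this will prove the theorem.

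*Step 3: rounding a counterexample.* Suppose that $w$ satisfies the hypotheses but violates (3.4). Write

$$\frac{v-w}{\|v-w\|_2}=u^*+g^*,\qquad g^*=-\frac{w_{T^c}}{\|v-w\|_2}.$$

Then $u^*\in U$, $\Phi(u^*+g^*)=0$ and $\mu\|g^*\|_1\le1-\epsilon$. By (3.5), $|\langle u^*,g^*\rangle|\le\|v'\|_\infty\|g^*\|_1=o(1)$. Hence

$$\|u^*\|_2^2+\|g^*\|_2^2=1+o(1). \tag{3.9}$$

Choose $u\in\mathcal U$ within $\delta$ of $u^*$. Round the coordinates of $g^*$ independently and without bias to adjacent multiples of $\delta^2\mu$. The variances sum to at most $\delta^2\mu\|g^*\|_1\le\delta^2$, and the expected $\ell_1$ norm is unchanged. Also $\|\Phi_j\|_2\le b$ for all $j$. By three applications of Chebyshev's inequality, some outcome $g$ satisfies

$$\|g-g^*\|_2\le2\delta,\qquad\|\Phi(g-g^*)\|_2\le2b\delta,\qquad\|g\|_1\le\|g^*\|_1+2\delta .$$

For large $\Lambda$ we have $g\in\mathcal G$. The walk of $(u,g)$ ends at $Y_K=\Phi(u-u^*)+\Phi(g-g^*)+\xi$, so

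$$\|Y_K\|_2=O(\delta). \tag{3.10}$$

*Step 4: the walk cannot return.* Put $a_l=|g_{j_l}|$ and $d_l^2=a_l^2(\|\Phi_{j_l}\|_2^2-\gamma_l^2)\ge0$. Then

$$\|Y_l\|_2^2=\big(\|Y_{l-1}\|_2+g_{j_l}\gamma_l\big)^2+d_l^2 .$$

The function $s\mapsto\sqrt{s^2+d_l^2}$ is 1-Lipschitz, and it is increasing for $s\ge0$. Induction on $l$ therefore gives

$$\|Y_K\|_2\ge\Big(\|Y_0\|_2^2+\sum_ld_l^2\Big)^{1/2}-\sum_la_l|\gamma_l|. \tag{3.11}$$

Taking $c_l=a_l^2$ in (3.8) shows that $\sum d_l^2\ge(1-\delta-\mu^2-4\delta^2)\|g\|_2^2$. We also have $\|Y_0\|_2\ge\|u^*\|_2-O(\delta)$. By (3.9), the square root in (3.11) is at least $1-O(\delta)$ for large $\Lambda$.

To estimate the last sum, let $m_l=\max\{\mu,\delta a_l\}$ and $c_l=a_l/m_l=\min\{a_l/\mu,1/\delta\}$. The $c_l$ are nonincreasing, so (3.8) yields

$$2\sum_la_l|\gamma_l|\le\sum_lc_l\gamma_l^2+\sum_la_lm_l\le2\mu\|g\|_1+4\delta+\delta\|g\|_2^2\le2(1-\epsilon)+O(\delta).$$

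Thus $\|Y_K\|_2\ge\epsilon-O(\delta)$. This contradicts (3.10) when $\delta$ is small enough. □

## 4 The failure probability for Bernoulli matrices

The two geometric properties combine to give an error estimate with explicit constants.

**Theorem 4.1** *Let $r$ be of Bernoulli type, $0<\epsilon<1$ and $1\le k\le n/L$. Fix $x\in\mathbb R^N$, and let $S$ index its $k$ largest coordinates in absolute value. With overwhelming probability, every $\bar x\in\Delta(\Phi x)$ satisfies*

$$(1-\epsilon-\mu\sqrt k)\,\|x-\bar x\|_2\le\max\Big\{\sigma_k(x),\ \frac{\sqrt{2L}}b\|\Phi x_{S^c}\|_\infty\Big\}. \tag{4.1}$$

**Proof:** Let $v=x_{S^c}$, and let $H$ denote the right side of (4.1). Corollary 3.4, applied to $v$ with $\epsilon/2$, shows that $\|\bar x\|_1\le\|x_S\|_1+(1+\epsilon/2)H/\mu$. Hence

$$\mu\|\bar x_{S^c}\|_1\le(1+\epsilon/2)H+\mu\sqrt k\,\|x-\bar x\|_2 .$$

There is nothing to prove if $\|x-\bar x\|_2\le H$. Otherwise, Theorem 3.5 with $\epsilon/2$ applies to $w=\bar x-x_S$ and gives

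$$(1-\epsilon/2)\|x-\bar x\|_2\le\mu\|\bar x_{S^c}\|_1\le H+(\epsilon/2+\mu\sqrt k)\|x-\bar x\|_2 .$$

This is (4.1). □

We now show that the second term in (4.1) determines the failure probability.

**Theorem 4.2** *Let $r$ be of Bernoulli type and $0<\epsilon<1$. There is $c=c(r,\epsilon)>0$ with the following property. Suppose that*

$$1\le k\le cn/L,\qquad1+\epsilon\le t\le c\sqrt L,$$

*and put $I:=b^2t^2n/(4L)$. Then:*

*(i) $p^+(k,t)\le ne^{-(1-\epsilon)I}$.*

*(ii) If $I\ge\ln n$, then $p^-(k,t)\ge ne^{-(1+\epsilon)I}$.*

*(iii) If $I\le(1-\epsilon)\ln n$, then $p^+(k,t)\ge1-\epsilon$.*

For $b=1$, parts (i) and (ii) give (1.3). Part (iii) shows that the factor $n$ in the upper bound is also necessary.

**Proof:** Let $\delta=\epsilon/20$, so that $(1+\delta)^7\le1+\epsilon/2$. The events of overwhelming probability used below fail with total probability at most $e^{-c_1n}$, where $c_1=c_1(r,\epsilon)\le1$. For $c<1$, the hypotheses imply

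$$\Lambda\ge1/c,\qquad\mu\sqrt k\le\sqrt{2c},\qquad1/(4c)\le I\le b^2c^2n/4 .$$

By taking $c$ small, we may assume that $\Lambda$ and $I$ are as large as needed, that $\mu\sqrt k\le\delta$, and that $3I\le c_1n$. Note that $I=b^2t^2/(2\mu^2)$.

*Proof of (i).* Apply Theorem 4.1 with $\delta$ in place of $\epsilon$. We have $(1-2\delta)t\ge1$. So, when (4.1) holds, an error greater than $t\sigma_k(x)$ forces

$$\|Rx_{S^c}\|_\infty>(1-2\delta)\frac{bt}\mu\|x_{S^c}\|_2 .$$

By (2.1), the failure probability is at most $2ne^{-(1-2\delta)^2I}+e^{-3I}\le ne^{-(1-\epsilon)I}$.

*A signal for the lower bounds.* Let

$$v=\frac{(0,1,\dots,1)}{\sqrt{N-1}},\qquad A=(1+\delta)t,\qquad x=\sqrt{A^2-1}\,e_1+v,\qquad s=\frac{(1+\delta)A}\mu .$$

Then $\|x\|_2=A$ and $\sigma_k(x)\le1$. We work on the event that $\|\Phi x\|_2\le2A$ and that the conclusion of Corollary 3.4 holds for $x$ and $\delta$.

Suppose that $\|Rx\|_\infty\ge bs$. Every feasible vector has $\ell_1$ norm at least $\|Rx\|_\infty/b$, and by (3.3) this value is attained. Therefore

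$$\|\bar x\|_1=\|Rx\|_\infty/b\le2A\sqrt n\qquad\text{for all }\bar x\in\Delta(\Phi x), \tag{4.2}$$

and some minimizer has $\bar x_1=0$. Any minimizer with $\bar x_1\le0$ satisfies

$$\|x-\bar x\|_2^2\ge A^2-2\langle v,\bar x\rangle\ge A^2-4A\sqrt{n/(N-1)}>t^2, \tag{4.3}$$

because $L$ is large and $A^2-t^2\ge\delta A$. Thus some minimizer fails.

Suppose in addition that a row $i$ has $(Rx)_i=\|Rx\|_\infty$ and $r_{i1}\le0$. By (4.2), every minimizer satisfies $\sum_jr_{ij}\bar x_j=b\|\bar x\|_1$, which forces

$$r_{ij}\bar x_j=b|\bar x_j|\qquad\text{for all }j. \tag{4.4}$$

In particular $\bar x_1\le0$, and every minimizer fails.

It remains to estimate the probabilities of these two situations. Let $F_i$ be the event that $r_{i1}\le0$ and $(Rx)_i\ge bs$. We have $|(Rx)_i-(Rv)_i|\le bA$. Since $\mu\le\delta$,

$$b(s-A)\ge(1+\delta)bt/\mu,\qquad b(s+A)\le\zeta:=(1+\delta)^3bt/\mu .$$

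Apply (3.1) in dimension $N-1$ to the point $\zeta v$, with the direction $\lambda=v$. This is allowed because $\zeta^2\le3I\le n$, so that $\|\zeta v\|_\infty\le\sqrt{n/(N-1)}$ is small. The variable $r_{i1}$ is independent of $(Rv)_i$. Using also (2.1), we get

$$\Pr(F_i)\ge\frac\beta2e^{-(1+\epsilon/2)I},\qquad\Pr(|(Rx)_i|\ge bs)\le2e^{-(1+2\delta)I}. \tag{4.5}$$

*Proof of (ii).* Let $F_i'$ be the event that $F_i$ occurs and $|(Rx)_l|<bs$ for all $l\ne i$. These events are disjoint, and each puts us in the second situation. If $I\ge\ln n$, then $2ne^{-(1+2\delta)I}\le1/2$. Independence of the rows gives $\Pr(F_i')\ge\Pr(F_i)/2$. Consequently

$$p^-(k,t)\ge\frac{\beta n}4e^{-(1+\epsilon/2)I}-e^{-3I}\ge ne^{-(1+\epsilon)I}.$$

*Proof of (iii).* Here (4.5) gives $n\Pr(F_i)\ge\beta n^{\epsilon/2}/2$. The events $F_i$ are independent, and each puts us in the first situation. Hence

$$p^+(k,t)\ge1-\exp(-\beta n^{\epsilon/2}/2)-e^{-3I}\ge1-\epsilon .\qquad\square$$

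**Remark 4.3** *The exponent is proportional to $b^2$. Among variables of Bernoulli type, the Bernoulli variable is therefore asymptotically the least reliable. The sparse variable of [1] has three times its exponent.*

## 5 Generalizations to other subgaussian matrices

In this section $r$ is any symmetric subgaussian variable of variance one, and constants may depend on its distribution. By [7], the Gaussian upper bound on the tail of $r$ is enough for instance-optimality in probability. An exponentially small failure probability requires the opposite bound as well.

**Theorem 5.1** *The following are equivalent.*

**(a)** *There are $c,C>0$ such that $\Pr(r\ge u)\ge ce^{-Cu^2}$ for all $u\ge0$.*

**(b)** *There are $a,t,c,C>0$ such that $p^+(k,t)\le Ce^{-cn}$ whenever $N\ge Cn$ and $1\le k\le an/L$.*

**(c)** *Statement **(b)** holds with $p^-$ in place of $p^+$.*

The implication from **(a)** to **(b)** is essentially contained in [15, Theorem 8(b)]. The new assertion is its converse. Our estimates also give the rates between the Bernoulli and Gaussian cases.

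**Theorem 5.2** *Suppose that $-u^{-\alpha}\ln\Pr(r\ge u)$ has a finite positive limit as $u\to\infty$, where $2\le\alpha<\infty$, or that $r$ is bounded, in which case put $\alpha=\infty$. There are $a_0,t_0>0$ with the following property. For every $0<a\le a_0$ and $t\ge t_0$, there are $c,C,L_0>0$ such that*

$$\exp\big(-CnL^{2/\alpha-1}\big)\le p^-(k,t)\le p^+(k,t)\le\exp\big(-cnL^{2/\alpha-1}\big) \tag{5.1}$$

*whenever $L\ge L_0$, $L\ln n\le n$ and $k=\lfloor an/L\rfloor\ge1$.*

Both theorems follow from estimates in terms of the quantiles of $r$. The number $\tau_0:=-\ln\Pr(r\ge1)$ is finite because $\mathbb Er^2=1$. For $\tau,L\ge\tau_0$, define

$$Q(\tau):=\max\{u:\Pr(r\ge u)\ge e^{-\tau}\},\qquad\theta(L):=\inf_{\tau_0\le\tau\le L}\frac{Q(\tau)^2}\tau .$$

Then

$$\Pr(r>Q(\tau))\le e^{-\tau},\qquad1\le Q(\tau)^2\le2\kappa^2\tau,\qquad1/L\le\theta(L)\le2\kappa^2. \tag{5.2}$$

Below, $\beta=\beta(r,1)$ is the constant of Lemma 3.1.

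**Lemma 5.3** *There are $a_0\in(0,1]$ and $t_0,L_0,c,C>0$ such that $p^+(k,t_0)\le Ce^{-c\theta(L)n}$ whenever $L\ge L_0$, $1\le k\le a_0n/L$ and $e^{-n/L}\le\theta(L)$.*

**Proof:** We may take $k=\lfloor a_0n/L\rfloor$. For small $a_0$, the matrix $\Phi$ has the Restricted Isometry Property of order $2k$, with constant below $\sqrt2-1$, except with probability $Ce^{-cn}$ (see [2] and [7, Section 5]). We use two consequences. For all $w$, all $k$-sparse $z$ and all $\bar x\in\Delta(\Phi(z+w))$,

$$\|w\|_2\le C\big(\|\Phi w\|_2+k^{-1/2}\|w\|_1\big),\qquad\|z+w-\bar x\|_2\le Ck^{-1/2}\|w\|_1. \tag{5.3}$$

The first is shown in the proof of [7, Theorem 4.1], and the second is the recovery theorem of [5].

Let $S$ index the $k$ largest coordinates of $x$ in absolute value, and let $v=x_{S^c}$. If $v=0$, then (5.3) gives exact recovery. We may therefore assume $\|v\|_2=1$.

Put $\theta=\theta(L)$, $Y=Rv$ and $s=A\sqrt{n/L}$, where $A$ is a large constant. Write $Y=Y'+Y''$, where $Y''$ keeps the coordinates exceeding $\beta s$ in absolute value. If $\beta^2A^2\ge8\kappa^2$, then (2.2) gives

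$$\mathbb E\exp\Big(\frac{(Y_i'')^2}{8\kappa^2}\Big)\le1+\sqrt2\,e^{-\beta^2s^2/(8\kappa^2)}\le1+\sqrt2\,e^{-n/L}\le1+2\theta .$$

By Markov's inequality and (2.3), except with probability $e^{-\theta n}+2e^{-cn}$ we have

$$\|Y''\|_2^2\le24\kappa^2\theta n,\qquad\|Y\|_2^2\le4n .$$

Assume these bounds. For $A\ge3$, (3.1) gives $q(Y'/s)\ge\beta e^{-L/2}$.

Next let $z=Y''/s$, and put $\tau_i=\max\{\tau_0,z_i^2/\theta\}$ for each nonzero coordinate $z_i$. There are at most $\|z\|_2^2/\beta^2$ such coordinates. For large $A$,

$$\sum_i\tau_i\le\|z\|_2^2\Big(\frac{\tau_0}{\beta^2}+\frac1\theta\Big)\le\frac{24\kappa^2L}{A^2}\Big(\frac{2\kappa^2\tau_0}{\beta^2}+1\Big)\le\frac L2 .$$

In particular $\tau_0\le\tau_i\le L$, so $|z_i|\le\sqrt{\theta\tau_i}\le Q(\tau_i)$. Lemma 3.1 now gives $q(z)\ge\beta e^{-L/2}$.

By Lemma 3.2 with $\delta=1/4$, both $Y'/s$ and $Y''/s$ belong to $P$, except with probability $e^{-nL}$. There is then a vector $w$ with $\Phi w=\Phi v$ and $\|w\|_1\le2s\le C\sqrt k$. By (5.3), every minimizer satisfies

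$$\|x-\bar x\|_2\le\|v\|_2+\|w\|_2+\|x_S+w-\bar x\|_2\le t_0$$

for a constant $t_0\ge1$. Since $\theta\le2\kappa^2$, the exceptional probabilities sum to at most $Ce^{-c\theta n}$. □

The exact identity (4.4) is not available for a general $r$. We replace it by an approximate one. To make up for the loss, we use a signal with $k$ large coordinates.

**Lemma 5.4** *Let $0<a\le1$ and $t\ge1$. There are $\epsilon\in(0,1/4]$ and $C,L_0>0$ with the following property. If $L\ge L_0$, $L\ln n\le n$, $k=\lfloor an/L\rfloor\ge1$ and*

$$Q((1+\epsilon)L)\le(1+2\epsilon)\,Q((1-\epsilon)L), \tag{5.4}$$

*then $p^-(k,t)\ge\exp(-CnQ(L)^2/L)$.*

**Proof:** Set

$$m_1=\mathbb E|r|,\quad A=\max\{8,4\kappa/\beta\},\quad B=8\kappa/m_1,\quad\epsilon=\frac a{300A^2B^2},\quad D=6t .$$

Put $b_\pm=Q((1\pm\epsilon)L)$ and $s=AD\sqrt{n/(\epsilon L)}$. With $S=\{1,\dots,k\}$, take

$$x=u+v,\qquad u=Dk^{-1/2}\mathbf 1_S,\qquad v=(N-k)^{-1/2}\mathbf 1_{S^c}.$$

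Then $\sigma_k(x)\le1$ and $\|x\|_2\le2D$. Let $Y=Rx$, and consider the three independent events

$$\begin{aligned}
E_1&:\quad(Ru)_1\le0,\qquad\textstyle\sum_{j\in S}r_{1j}^2\le4k;\\
E_2&:\quad2b_-s\le(Rv)_1\le Bb_-s,\qquad\textstyle\sum_{j\notin S}r_{1j}^2\mathbf 1_{|r_{1j}|>b_+}\le k;\\
E_3&:\quad\textstyle\sum_{i\ge2}Y_i^2\le16D^2n,\qquad\max_{i\ge2}|Y_i|\le4\kappa D\sqrt{\ln n}.
\end{aligned}$$

*These events force failure.* Assume that all three hold, together with the event of Lemma 3.2 for $\delta=\epsilon/2$. Since $|(Ru)_1|\le2D\sqrt k\le b_-s$, the number $m=Y_1/b_-$ lies in $[s,Bs]$. The vector $z=Y/m$ has first coordinate $b_-$. Its other coordinates are at most $\beta$ in absolute value, and their squares sum to at most $\epsilon L/4$. By Lemma 3.1,

$$q(z)\ge e^{-(1-\epsilon)L}\,\beta e^{-\epsilon L/4}\ge e^{-(1-\epsilon/2)L}.$$

Hence $z\in P$, and every minimizer has $\|\bar x\|_1\le m$.

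Suppose that a minimizer has $\|x-\bar x\|_2\le t$. Then $\|\bar x_S\|_1\ge5t\sqrt k$ and $\|\bar x_{S^c}\|_2\le2t$. By $E_1$, $E_2$ and the Cauchy–Schwarz inequality,

$$\sum_{j\in S}r_{1j}\bar x_j\le2t\sqrt k,\qquad\sum_{j\notin S}r_{1j}\bar x_j\le b_+(m-5t\sqrt k)+2t\sqrt k .$$

The left sides add up to $Y_1=b_-m$. Since $b_+\ge1$, we get $tb_+\sqrt k\le(b_+-b_-)m$, which is at most $2\epsilon b_+Bs$ by (5.4). Therefore

$$k\le144A^2B^2\epsilon\,n/L<an/(2L).$$

This contradicts $k=\lfloor an/L\rfloor\ge1$. So every minimizer fails.

*Their probabilities.* Symmetry and Markov's inequality give $\Pr(E_1)\ge3/8$. Markov's inequality and (2.1) give $\Pr(E_3)\ge3/4-2/n\ge1/2$, since $n\ge L\ge L_0$.

For $E_2$, Hölder's inequality and (5.2) show that, for large $L$,

$$N\,\mathbb Er^2\mathbf 1_{|r|>b_+}\le C_\epsilon Ne^{-(1+\epsilon/2)L}=C_\epsilon ne^{-\epsilon L/2}\le k/4 .$$

By the inequalities of Markov and Chebyshev, with probability at least $1/2$ the absolute values $|r_{1j}|$, $j\notin S$, satisfy both the second condition of $E_2$ and $\sum_{j\notin S}|r_{1j}|\ge m_1(N-k)/2$.

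Condition on such absolute values. The signs are then independent Bernoulli variables. Apply (3.1) to these signs, with $\delta=1$, the direction $\lambda=(|r_{1j}|)_{j\notin S}$, and the point all of whose coordinates equal $4b_-s/(m_1\sqrt{N-k})$. These coordinates are small for large $L$, since $b_-^2s^2\le Cn$ by (5.2). We find that $(Rv)_1\ge2b_-s$ with conditional probability at least $\beta_0e^{-H}$, where $\beta_0>0$ is absolute and

$$H=16b_-^2s^2/m_1^2,\qquad\ln n\le H\le CnQ(L)^2/L .$$

On the other hand, (2.1) gives $\Pr((Rv)_1>Bb_-s)\le e^{-2H}$. Hence $\Pr(E_2)\ge\beta_0e^{-H}/4$, and

$$p^-(k,t)\ge\frac{3\beta_0}{64}e^{-H}-e^{-nL}.$$

Since $\ln n\le H\le Cn$, the right side is at least $e^{-2H}$ when $L_0$ is large. □

**Proof of Theorem 5.1:** By the definition of $Q$ and the bound $Q\ge1$, condition **(a)** is equivalent to $\theta_\infty:=\inf_L\theta(L)>0$. If this holds, choose $a\le a_0$ with $e^{-1/a}\le\theta_\infty$. Whenever $1\le k\le an/L$, we then have $e^{-n/L}\le\theta(L)$, and Lemma 5.3 gives **(b)**. Clearly **(b)** implies **(c)**.

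Suppose that **(c)** holds and $\theta_\infty=0$. We may assume $a\le1$ and $t\ge1$. Let $\epsilon$ be given by Lemma 5.4. For a large number $\tau^*$, choose $\tau\in[\tau_0,\tau^*]$ with $Q(\tau)^2/\tau\le(1+\epsilon)\theta(\tau^*)$. As $\tau^*\to\infty$ this ratio tends to zero, and so $\tau\to\infty$. Choose $L$ such that $e^L$ is an integer and $L\le\tau/(1+\epsilon)\le L+1$. Then

$$\frac{Q((1+\epsilon)L)^2}{Q((1-\epsilon)L)^2}\le\frac{(1+\epsilon)\theta(\tau^*)\,\tau}{\theta(\tau^*)(1-\epsilon)L}\le\frac{(1+\epsilon)^2}{1-\epsilon}\Big(1+\frac1L\Big).$$

For $0<\epsilon\le1/4$ we have $(1+\epsilon)^2/(1-\epsilon)<(1+2\epsilon)^2$. Hence (5.4) holds once $\tau^*$ is large. Moreover, $Q(L)^2/L\le2Q(\tau)^2/\tau\to0$.

Fix such an $L$, put $N=e^Ln$ and let $n\to\infty$. Lemma 5.4 gives $p^-(\lfloor an/L\rfloor,t)\ge e^{-c'n}$, where $c'>0$ can be made arbitrarily small by the choice of $L$. This contradicts **(c)**. □

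**Proof of Theorem 5.2:** In both cases $Q(\tau)\tau^{-1/\alpha}$ has a finite positive limit. Thus $\theta(L)$ and $Q(L)^2/L$ are both of order $L^{2/\alpha-1}$. Condition (5.4) holds for large $L$, because $((1+\epsilon)/(1-\epsilon))^{1/\alpha}<1+2\epsilon$. Also $e^{-n/L}\le1/n\le1/L\le\theta(L)$. Lemmas 5.3 and 5.4 now give (5.1). The prefactor in Lemma 5.3 is absorbed because $\theta(L)n\ge\ln n$ is large. □

## 6 Remarks

**External noise.** For Bernoulli matrices, the known estimates for $\Delta(\Phi x+e)$ measure the noise $e$ by $\max\{\|e\|_2,\sqrt L\|e\|_\infty\}$ (see [10, Chapter 11] and [15]). It was noted in [7] that the $\ell_\infty$ term is needed in the underlying polytope inclusion. Theorem 3.3 shows that it is needed in the $\ell_2$ error estimate itself.

Let $x$ be the first coordinate vector, and let $s=(1+\epsilon)/\mu$. Corrupt only the first measurement, by the amount $-r_{11}(s+1)/\sqrt n$. For the resulting data $y$, the vector $z=\sqrt n\,y/s$ has first coordinate $-r_{11}$, and its other coordinates are $\pm1/s$. By Theorem 3.3, $z\in P$ with overwhelming probability. The argument leading to (4.4) then gives $\bar x_1\le0$ for every minimizer. So noise of norm $(1+\epsilon+o(1))/\sqrt{2L}$ causes an error of at least $1$ on a unit signal with one nonzero coordinate.

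**The role of the decoder.** The set $\Delta(\Phi x)$ depends on $\Phi$ only through its kernel. Multiplying the matrix and the measurements by an invertible matrix therefore does not change (1.3). On the other hand, a decoder that is stable under $\ell_2$ noise whenever the Restricted Isometry Property holds, such as the one in [17], can treat $\Phi x_{S^c}$ as noise. By (2.3), it has failure probability $Ce^{-cn}$ with the same Bernoulli matrices.

**Larger values of $k$.** Theorem 4.1 remains useful up to $k=\gamma^2n/(2L)$ for any fixed $\gamma<1$. Fix $t>1/(1-\gamma)$, and let $L\to\infty$ with $L\ln n=o(n)$. The proof of Theorem 4.2(i), together with part (ii) and monotonicity in $k$, gives

$$\big((1-\gamma)^2-o(1)\big)I\le-\ln p^\pm(k,t)\le(1+o(1))I,\qquad1\le k\le\frac{\gamma^2n}{2L}.$$

The exponent thus has order $n/L$ throughout this range. We have not determined its exact constant when $kL/n$ stays bounded away from zero.
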